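\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\conv}{conv}
\newcommand{\g}{\mathcal{G}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\x}{\mathcal{X}}
\newcommand{\y}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\SMC}{\mathrm{SMC}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\title{The Scope of Multicalibration in Any Dimension:\\ Estimability, Elicitability, and the Online--Offline Gap}
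\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noarov and Roth asked which distributional properties can be multicalibrated, and whether the batch and online answers differ. For continuous scalar properties they found one criterion, elicitability. We answer both questions for properties with values in an arbitrary metric space, over an arbitrary label set, and find two criteria.

Suppose that a property is sensible for calibration, meaning that nearly correct predictors are nearly calibrated. We show that it can be multicalibrated in the batch setting if and only if it can be \emph{estimated} from i.i.d.\ labels. In that case $O(\log|\g|)$ samples suffice for any group family $\g$, at each fixed accuracy.

In contrast, online calibration, online swap multicalibration, and batch swap multicalibration from $o(|\g|)$ samples are all equivalent. Each is possible if and only if the property is uniformly \emph{elicitable} through a bounded loss and a link, and if and only if a Littlestone-type dimension is finite. One canonical online algorithm works for every such property.

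The two criteria differ for the distribution function of a real label. More generally, for the probabilities of a class of events they become finite VC dimension and finite Littlestone dimension, and for means in a Banach space they become nontrivial type and superreflexivity.
\end{abstract}

\section{Introduction}

Let $D$ be a distribution over examples $(x,y)$, and let $\Gamma$ be a \emph{property}: a map that assigns a summary to each label distribution. A predictor $f$ is \emph{multicalibrated} for $\Gamma$ on a family of groups $\g$ if
\[
\Gamma\big(\text{law of } y \text{ given } f(x)=\gamma \text{ and } x\in G\big)\approx\gamma
\]
for every $G\in\g$, on average over its predictions $\gamma$ \cite{HKRR,NR}. It is \emph{swap} multicalibrated if this holds even when a different group may be chosen for each $\gamma$ \cite{GKR}.

Noarov and Roth \cite{NR} observed that for some properties, such as the variance, even the correct predictor fails to be calibrated. They called the other properties \emph{sensible for calibration}. Under regularity conditions, they proved that a continuous real-valued property is sensible exactly when it is elicitable, and gave batch and online algorithms for such properties.

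Their characterization rests on a one-dimensional theorem about convex level sets \cite{SPWZ}. Yet forecasts are often vectors, quantile curves, fitted models, or entire distributions. Later work gives algorithms for several such families, each under its own structural assumptions. It does not say where the boundary lies.

\paragraph{Motivation} We take up the four questions of \cite{NR} without restricting the dimension or the form of the property.
\begin{enumerate}
\item What is the exact class of properties that can be multicalibrated?
\item Is this class the same for i.i.d.\ data and for adversarial data?
\item Does one algorithm cover the whole class?
\item What can be done for properties that are not sensible?
\end{enumerate}

\subsection{Our results}

We allow any label set and any metric space of predictions. All guarantees are distribution-free, so we use uniform versions of sensibility and elicitability. In particular, we call $\Gamma$ elicitable if there is a bounded loss whose near-minimizers, passed through a link function, are close to the value of $\Gamma$. The formal statements are in Section~\ref{sec:main}.

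\begin{enumerate}
\item \textbf{Batch multicalibration is equivalent to estimation.} Any estimator for a sensible property can be turned into a multicalibration algorithm that uses $O(\log|\g|)$ samples at each fixed accuracy. The same holds for properties that are not sensible, if the predictor may attach a finite tag to its predictions. See Theorem~\ref{thm:A}.

\item \textbf{Online calibration and swap multicalibration are equivalent to elicitation.} If a sensible property is elicitable, it can be swap multicalibrated from $O(\log|\g|)$ samples, and in $\mathrm{polylog}|\g|$ rounds against an adaptive adversary. If it is not elicitable, then batch swap multicalibration needs $\Omega(|\g|)$ samples, and online calibration is impossible even with no groups and an oblivious adversary. Thus a forecaster that is merely calibrated, at any rate, implies one that is swap multicalibrated. See Theorem~\ref{thm:B}.

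\item \textbf{A dimension and a canonical algorithm.} The dividing line in the previous item is the finiteness of a Littlestone-type dimension of $\Gamma$, or equivalently of a threshold-type dimension. When it is finite, Algorithm~\ref{alg:online} succeeds. This algorithm only evaluates $\Gamma$ on past data and computes distances. It is given no loss and no identification function.

\item \textbf{Applications: the two criteria differ.} The distribution function of a real label can be multicalibrated in Kolmogorov distance from $O(\log|\g|)$ samples, with no smoothness assumption. It cannot be calibrated online, and swap multicalibrating it takes $\Omega(|\g|)$ samples. This is an online--offline separation, and also an exponential separation between multicalibration and swap multicalibration. See Section~\ref{sec:apps}.
\end{enumerate}

\begin{center}\small
\begin{tabular}{l|lll}
Task & Sensible property & Probabilities of events & Banach space mean\\ \hline
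Batch multicalibration & estimable & finite VC dimension & nontrivial type\\
Batch swap multicalibration & elicitable & finite Littlestone dimension & superreflexive\\
Online calibration & elicitable & finite Littlestone dimension & superreflexive\\
Online swap multicalibration & elicitable & finite Littlestone dimension & superreflexive
\end{tabular}
\end{center}

These theorems concern feasibility and the dependence on $|\g|$. Our constants grow very quickly with the inverse accuracy, and we do not claim optimal rates. Some exponential growth is unavoidable, already for online calibration of means in Hilbert space \cite{Tang}. We treat single-valued properties that are defined on all finitely supported label distributions. Set-valued properties, and adversaries confined to a family of smooth distributions, are outside the characterization.

\subsection{Additional related work}

\paragraph{Multicalibration of properties} After the work on means \cite{HKRR}, algorithms were found for moments and quantiles \cite{JLPRV,GJNPR,JNRR}, and then for scalar elicitable properties and conditionally elicitable pairs \cite{NR}. Hu, Luo, Senapati and Sharan \cite{HLSS} obtain efficient online swap multicalibration for scalar properties with Lipschitz identification functions. Collina, Lu, Noarov and Roth \cite{CLNR} find the sample complexity for means in fixed dimension and for regular scalar properties. Lu, Balasubramanian, Podkopaev and Kasiviswanathan \cite{LBPK} do so for a fixed number of sequentially identifiable properties. These papers give much better rates than ours for the families they treat. All of these families have finite-dimensional predictions, where our two criteria coincide (Corollary~\ref{cor:finite}).

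\paragraph{High-dimensional calibration} Peng \cite{Peng} calibrated multiclass forecasts in polynomially many rounds at fixed accuracy. The closest precedent for our online upper bound is due to Fishelson, Golowich, Mohri and Schneider \cite{FGMS}, who calibrate a mean in any norm, at a rate governed by a strongly convex regularizer. Sharper rates for means appear in \cite{FM,Tang}. We borrow the hierarchy of time scales and the telescoping potential from \cite{Peng,FGMS} and from the swap regret algorithms behind them \cite{DDFG,PR}; see also \cite{Drucker}. We add nonlinear properties, groups, and a converse that applies to every sensible property.

\paragraph{Elicitation, geometry and regularity} Elicitation through a link is standard \cite{FK}, and our uniform version follows the theory of surrogate losses \cite{Steinwart}. For means, the equivalence of conditions (1)--(3) in Theorem~\ref{thm:B} is the classical James--Enflo theory of superreflexive spaces \cite{James72,Enflo,Pisier}. Section~\ref{sec:structure} extends it to nonlinear properties, using Lancien's idea of summing distances to derived sets \cite{Lancien}. Section~\ref{sec:batch} uses the energy increment argument of weak regularity \cite{FrKa}. Littlestone dimension is known to govern other problems that have no adversary, such as stable regularity \cite{MS} and private learning \cite{ALMM}. The partitions of \cite{MS} into ``good'' sets are a relative of swap multicalibration for classes of events.

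\section{Preliminaries}

\subsection{Distributional properties}

The label space $\y$ is any nonempty set. Let $\p$ be the set of finitely supported probability distributions on $\y$, with the $\ell_1$ distance. Data distributions are also finitely supported, and all random choices are discrete. This removes questions of measurability. No bound depends on the size of a support.

A \emph{property} is a map $\Gamma:\p\to M$, where $(M,\rho)$ is a metric space. We assume $\rho\le1$, which can be arranged by truncation. A \emph{measure} $m$ is a finitely supported nonnegative measure on $\y$. We write $|m|$ for its mass, $\phi(m)=\sum_y\phi(y)m(y)$ for the integral of a function $\phi$, and $\1_y$ for a point mass. Put $\Gamma(m)=\Gamma(m/|m|)$, let $\Gamma(0)=\gamma_0$ be any fixed value of $\Gamma$, and define
\[
\err(\gamma,m)=|m|\,\rho(\gamma,\Gamma(m)).
\]

\begin{definition}[Sensible Property]
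$\Gamma$ is \emph{sensible} if for every $\eps>0$ there is $\delta>0$ such that, for all $\gamma\in M$ and all finite sums of measures $m=\sum_i m_i$,
\[
\textstyle\sum_i\err(\gamma,m_i)\le\delta|m|\quad\Longrightarrow\quad\err(\gamma,m)\le\eps|m|.
\]
\end{definition}

In words, a prediction that is nearly correct for the individuals in a population is nearly correct for the pooled population. This implies that the level sets of $\Gamma$ are convex, which is the criterion of \cite{NR}. For finite $\y$ and continuous $\Gamma$, the converse follows by compactness.

\subsection{Estimation and elicitation}

\begin{definition}[Estimable Property]
$\Gamma$ is \emph{estimable} if for every $\eps>0$ there are an integer $s$ and a randomized estimator that, given $s$ i.i.d.\ labels from any $P\in\p$, returns a point within $\eps$ of $\Gamma(P)$ with probability at least $2/3$.
\end{definition}

\begin{definition}[Elicitable Property]
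$\Gamma$ is \emph{elicitable} if there are a set $A$, a loss $S:A\times\y\to[0,1]$ and a link $\psi:A\to M$ with the following guarantee. For every $\eps>0$ there is $\delta>0$ such that, for all $a\in A$ and $P\in\p$,
\[
S(a,P)-\inf_{a'}S(a',P)\le\delta\quad\Longrightarrow\quad\rho(\psi(a),\Gamma(P))\le\eps .
\]
\end{definition}

The next two objects play the roles of Littlestone trees and of thresholds.

\begin{definition}[Trees and Separated Sequences]
Let $c>0$. A \emph{$c$-tree of depth $L$} is a $\p$-valued martingale $(Q_i,\mathcal F_i)_{i=0}^L$ on a finite probability space, with constant \emph{root} $Q_0$, such that
\[
\E[\rho(\gamma,\Gamma(Q_{i+1}))\mid\mathcal F_i]\ge c\qquad\text{for all } i<L \text{ and } \gamma\in M.
\]
A sequence $R_1,\dots,R_N\in\p$ is \emph{$c$-separated} if $\rho(\Gamma(P),\Gamma(P'))\ge c$ whenever $1\le k<N$, $P\in\conv(R_1,\dots,R_k)$ and $P'\in\conv(R_{k+1},\dots,R_N)$.
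\end{definition}

\subsection{Calibration and multicalibration}

Let $\g$ be a finite nonempty family of subsets of a feature space $\x$. A \emph{predictor} is a map $f:\x\to M$ with finite range, which may be randomized, as in \cite{CLNR,LBPK}. Given a data distribution $D$, let $m_{\gamma,G}(y)$ be the probability that $f(x)=\gamma$, $x\in G$, and the label is $y$. The \emph{multicalibration error} and the \emph{swap multicalibration error} are
\[
\MC=\max_{G\in\g}\sum_\gamma\err(\gamma,m_{\gamma,G}),\qquad
\SMC=\sum_\gamma\max_{G\in\g}\err(\gamma,m_{\gamma,G}).
\]
\emph{Calibration error} is the case $\g=\{\x\}$. The squared-distance error of \cite{NR} lies between $\MC^2$ and $\MC$, so the choice of exponent does not affect our results.

A \emph{tagged} predictor outputs a pair $(\gamma,z)$, with $z$ from a finite set, and the sums above then run over pairs. This relaxes joint multicalibration, in which $z$ is the prediction of a companion property.

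In the \emph{batch} setting, a learner knows $\g$, receives i.i.d.\ samples from $D$, and outputs a predictor. We say that $n$ samples \emph{suffice} for error $\eps$ if some learner has expected error at most $\eps$ for every $D$.

In the \emph{online} setting there are $T$ rounds. In round $t$ an adversary, who has seen the earlier rounds, chooses $(x_t,y_t)$. The learner sees $x_t$, draws a prediction $\gamma_t$, and then sees $y_t$. Errors are computed on the empirical distribution of the realized triples $(x_t,\gamma_t,y_t)$.

\subsection{The main theorems}\label{sec:main}

Below, $C_\eps$ is a constant that depends only on $\Gamma$ and $\eps$, and statements about $\g$ range over all feature spaces and all finite group families.

\begin{theorem}[Batch Multicalibration $\iff$ Estimability]\label{thm:A}
If $\Gamma$ is estimable, then for every $\eps>0$, $C_\eps\log(2|\g|)$ samples suffice for multicalibration error $\eps$ with a tagged predictor. If $\Gamma$ is also sensible, no tags are needed. If $\Gamma$ is not estimable, then for some $\eps>0$ no number of samples suffices, even with tags and with $\g=\{\x\}$.
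\end{theorem}

\begin{theorem}[Online Calibration $\iff$ Swap Multicalibration $\iff$ Elicitability]\label{thm:B}
For a sensible property $\Gamma$, the following are equivalent.
\begin{enumerate}
\item[(1)] $\Gamma$ is elicitable.
\item[(2)] For every $c>0$, the depth of $c$-trees is bounded.
\item[(3)] For every $c>0$, the length of $c$-separated sequences is bounded.
\item[(4)] For every $\eps>0$, $C_\eps\log(2|\g|)$ samples suffice for swap multicalibration error $\eps$, with a deterministic predictor.
\item[(5)] For every $\eps>0$, $o(|\g|)$ samples suffice for swap multicalibration error $\eps$.
\item[(6)] For every $\eps>0$ and $T\ge(C_\eps\log(2|\g|))^{C_\eps}$, some online learner has expected swap multicalibration error at most $\eps$ against every adversary.
\item[(7)] For every $\eps>0$ there are a horizon $T$ and an online learner with expected calibration error at most $\eps$ on every fixed sequence of $T$ labels.
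\end{enumerate}
\end{theorem}

The implications $(4)\Rightarrow(5)$ and $(6)\Rightarrow(7)$ are immediate. Section~\ref{sec:structure} proves $(3)\Rightarrow(2)\Rightarrow(1)$. Section~\ref{sec:swap} proves $(1)\Rightarrow(4)$ and $(5)\Rightarrow(3)$. Section~\ref{sec:online} proves $(1)\Rightarrow(6)$ and $(7)\Rightarrow(3)$.

\section{Sensibility, elicitability and separated sequences}\label{sec:structure}

\subsection{Basic tools}

For nonnegative quantities $u,v,n$, we write
\[
u\preceq_n v
\]
if for every $\eps>0$ there is a constant $\kappa$, \emph{depending only on $\Gamma$ and $\eps$}, such that $u\le\eps n+\kappa v$. In particular, $\kappa$ does not depend on the data or on any parameter of an algorithm. This relation is transitive and absorbs absolute constants. Instances of one such bound can be summed or averaged, with the subscripts summed or averaged too. Sensibility says that, for $m=\sum_im_i$,
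\begin{equation}\tag{S}\label{S}
\err(\gamma,m)\preceq_{|m|}\sum_i\err(\gamma,m_i).
\end{equation}

When $\Gamma$ is elicitable, fix a loss and a link, and let $H(m)=\inf_aS(a,m)\in[0,|m|]$. The function $H$ is homogeneous and superadditive, and for $m=\sum_im_i$,
\begin{equation}\tag{E}\label{E}
\sum_i\err(\Gamma(m),m_i)\preceq_{|m|}H(m)-\sum_iH(m_i).
\end{equation}
Indeed, the definition gives $\err(\psi(a),m_i)\le\eps|m_i|+(S(a,m_i)-H(m_i))/\delta$ for every $a$. Sum over $i$ and let $S(a,m)$ tend to $H(m)$. Then $\psi(a)$ is eventually within $\eps$ of $\Gamma(m)$, and \eqref{E} follows.

Although $\Gamma$ is nonlinear, sensibility lets us detect its errors with linear tests.

\begin{lemma}[Continuity and Tests]\label{lem:tests}
Let $\Gamma$ be sensible.
\begin{enumerate}
\item[(a)] For every $\eps>0$ there is $r(\eps)>0$ such that $\|P-Q\|_1\le r(\eps)$ implies $\rho(\Gamma(P),\Gamma(Q))\le\eps$.
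\item[(b)] For every $\eps>0$, the following holds for all small enough $\delta>0$. If $\gamma\in M$, $K\subseteq\p$ is convex, and $\rho(\gamma,\Gamma(\cdot))\ge\eps$ on $K$, then there is $\phi:\y\to[-1,1]$ such that $\phi(P)\ge\delta$ on $K$ and $\delta\phi(m)\le\err(\gamma,m)$ for all measures $m$.
\item[(c)] To each pair $\gamma,\gamma'\in M$ one can assign $\phi:\y\to[-1,1]$ so that, for all measures $m,m'$,
\[
|m'|\,\rho(\gamma,\gamma')\preceq_{|m'|}\err(\gamma,m)+\err(\gamma',m')+\big(\phi(m')-\phi(m)\big)_+ .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $m=\min(P,Q)$ and $\gamma=\Gamma(m)$. In the decomposition $P=m+(P-m)$, the errors of $\gamma$ sum to at most $\|P-Q\|_1$. If this is small enough, sensibility gives $\rho(\gamma,\Gamma(P))\le\eps/2$. The same holds for $Q$.

(b) Let $r=r(\eps/3)$. Take any $\delta\le\min(1,r/2)$ that is valid in the definition of sensibility for $\eps/3$. On the set $K'=\conv\{P:\rho(\gamma,\Gamma(P))\le\delta\}$ we have $\rho(\gamma,\Gamma(\cdot))\le\eps/3$. So $K$ and $K'$ are at $\ell_1$ distance at least $r$. By the Hahn--Banach theorem, some $\xi:\y\to[-1,1]$ has $\inf_K\xi\ge\sup_{K'}\xi+r$. Put $\phi=(\xi-\sup_{K'}\xi)/2$. Then $\phi\ge\delta$ on $K$ and $\phi\le0$ on $K'$. For $P\notin K'$ we have $\delta\phi(P)\le\delta<\rho(\gamma,\Gamma(P))$. If $K$ is empty take $\phi=0$, and otherwise if $K'$ is empty take $\phi=1$.

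(c) Choose $1\ge\delta_1\ge\delta_2\ge\cdots$ so that $\delta_k$ is valid for accuracy $1/(2k)$, both in (b) and in the definition of sensibility. If $\gamma=\gamma'$, take $\phi=0$. Otherwise let $k$ be the least integer with $\rho(\gamma,\gamma')\ge1/k$. On $K=\conv\{P:\rho(\gamma',\Gamma(P))\le\delta_k\}$ we have $\rho(\gamma,\Gamma(\cdot))\ge1/(2k)$, so (b) supplies $\phi$. It satisfies
\[
\phi(m)\le\err(\gamma,m)/\delta_k,\qquad \delta_k|m'|\le\phi(m')+2\err(\gamma',m')/\delta_k .
\]
For the second bound, either $m'/|m'|\in K$ or the last term is at least $2|m'|$. Hence $|m'|$ is at most $2\delta_k^{-2}$ times the right side of (c). Given $\eps$, either $\rho(\gamma,\gamma')\le\eps$ or $k\le\lceil1/\eps\rceil$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:est}
A sensible elicitable property is estimable.
\end{lemma}

\begin{proof}
Let $\hat P_q,\hat P'_q$ be independent empirical distributions of $2^q$ labels from $P$. Since $P=\E\hat P'_q$, we can apply \eqref{S} with $\gamma=\Gamma(\hat P_q)$. Then we apply the triangle inequality and \eqref{E} to $(\hat P_q+\hat P'_q)/2$. This gives
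\[
\E\rho(\Gamma(\hat P_q),\Gamma(P))\preceq_1\E\rho(\Gamma(\hat P_q),\Gamma(\hat P'_q))\preceq_1\E H(\hat P_{q+1})-\E H(\hat P_q).
\]
For uniformly random $q\in\{0,\dots,h-1\}$, the right side averages to at most $1/h$. Output $\Gamma(\hat P_q)$, take $h$ large, and use Markov's inequality.
\end{proof}

\begin{lemma}[Packing]\label{lem:pack}
Let $\Gamma$ be estimable. For all $\alpha,\eta>0$ there is an integer $K(\alpha,\eta)$ such that, for every nonzero measure $m$, the set $\{\Gamma(m'):m'\le m,\ |m'|\ge\eta|m|\}$ contains at most $K(\alpha,\eta)$ points that are pairwise more than $\alpha$ apart.
\end{lemma}

\begin{proof}
Take an estimator with accuracy $\alpha/2$ and sample size $s$, and run it on labels from $m/|m|$. For each such $m'$ we have $m/|m|\ge\eta\,m'/|m'|$. So the output is within $\alpha/2$ of $\Gamma(m')$ with probability at least $\frac23\eta^s$. For points more than $\alpha$ apart, these events are disjoint.
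\end{proof}

\subsection{From bounded depth to a scoring rule}

\begin{theorem}[Bounded Depth $\implies$ Elicitable]\label{thm:loss}
Let $\Gamma$ be sensible. If the depth of $c$-trees is bounded for every $c>0$, then $\Gamma$ is elicitable. The loss can be taken to be a proper scoring rule, with $A=\p$ and $\psi=\Gamma$.
\end{theorem}

\begin{proof}
Fix $c$, and let $K_j$ be the set of roots of $c$-trees of depth $j$. Then $\p=K_0\supseteq K_1\supseteq\cdots$, and there is a last nonempty set $K_J$. Each $K_j$ is convex: from a mixture of two roots, choose one of the two trees at random and take its first step. Let $d_j$ be the $\ell_1$ distance to $K_j$. It is convex and $1$-Lipschitz on the space of finitely supported signed measures.

Suppose that $\rho(\Gamma(P),\Gamma(Q))\ge4c$. Write $r=r(c)$, $Z=(P+Q)/2$ and $a_j=(d_j(P)+d_j(Q))/2$. We claim that
\begin{equation}\label{eq:gap}
\sum_{j=0}^J\big(a_j-d_j(Z)\big)\ge r/2 .
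\end{equation}
Every term is nonnegative by convexity. Suppose $a_j<r/2$, and take nearly closest points $P',Q'\in K_j$ to $P,Q$. They are within distance $r$ of $P,Q$, so $\rho(\Gamma(P'),\Gamma(Q'))\ge2c$. Every $\gamma$ then has average distance at least $c$ from these two values, and therefore $(P'+Q')/2\in K_{j+1}$. It follows that $j<J$ and $d_{j+1}(Z)\le a_j$, so term $j+1$ of the sum is at least $a_{j+1}-a_j$. In particular $a_J\ge r/2$. Since $a_0=0$, telescoping up to the first $j$ with $a_j\ge r/2$ proves \eqref{eq:gap}.

Let $F_c=\frac1{J+1}\sum_jd_j$ and $F=\sum_{k\ge1}2^{-k}F_{1/k}$. The function $F$ is convex and $1$-Lipschitz, and $0\le F\le2$ on $\p$. At each $Q\in\p$ it has a subgradient $\xi_Q:\y\to[-1,1]$. Define
\[
S(Q,y)=-F(Q)-\xi_Q(y)+\xi_Q(Q)\in[-4,2].
\]
By the subgradient inequality at $(P+Q)/2$,
\[
S(Q,P)-S(P,P)=F(P)-F(Q)-\xi_Q(P-Q)\ge F(P)+F(Q)-2F\big(\tfrac{P+Q}2\big)\ge0 .
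\]
If $\rho(\Gamma(P),\Gamma(Q))\ge4/k$, then \eqref{eq:gap} bounds this from below by a positive number depending only on $\Gamma$ and $k$. Rescaling $S$ to $[0,1]$ completes the proof.
\end{proof}

\subsection{From deep trees to separated sequences}

We sample a path of the tree at nested random scales. The steps shrink so quickly that any prediction formed from the earlier samples is refuted by one linear test on all the later ones.

\begin{theorem}[Deep Trees $\implies$ Long Separated Sequences]\label{thm:extract}
Let $\Gamma$ be sensible. If there are $c$-trees of every depth, then for some $c'>0$ there are $c'$-separated sequences of every length.
\end{theorem}

\begin{proof}
Define the convexified error
\[
e(\gamma,P)=\inf\Big\{\sum_i\err(\gamma,m_i):\sum_im_i=P\Big\}.
\]
It is convex in $P$, and $0\le e(\gamma,P)\le\rho(\gamma,\Gamma(P))$. By \eqref{S}, $\rho(\gamma,\Gamma(P))\le c/2+\kappa e(\gamma,P)$ for some $\kappa>0$. With $a=c/(8\kappa)$, every $c$-tree therefore satisfies
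\begin{equation}\label{eq:step}
\E[e(\gamma,Q_{i+1})\mid\mathcal F_i]\ge\max\{e(\gamma,Q_i),\,4a\}.
\end{equation}

Fix $N$ and a large integer $B$. Let $w_t=(B+1)^{N-t}$, and take a $c$-tree of depth $w_0$. Let $U_1,\dots,U_N$ be uniform on $\{1,\dots,B\}$, independent of each other and of the tree. Put
\[
s_0=0,\qquad s_t=s_{t-1}+U_tw_t,\qquad R_t=Q_{s_t}.
\]
The intervals $[s_t,s_t+w_t]$ are nested.

Fix $2\le t\le u\le N$ and a probability vector $\lambda\in\R^{t-1}$. Let $\gamma=\Gamma(\sum_{i<t}\lambda_iR_i)$. Condition on $U_1,\dots,U_{u-1}$ and $\mathcal F_{s_{u-1}}$, which determine $\gamma$. The variables $Z_j=e(\gamma,Q_{s_{u-1}+jw_u})$, for $1\le j\le B+1$, form a submartingale in $[0,1]$. Its expected increments sum to at most $1$. By \eqref{eq:step}, the conditional increment is at least $2a$ whenever $Z_j<2a$. Averaging over $j=U_u$ gives
\begin{equation}\label{eq:two}
\E\big[e(\gamma,Q_{s_u+w_u})-e(\gamma,R_u)\big]\le\frac1B,\qquad
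\Pr[e(\gamma,R_u)<2a]\le\frac1{2aB}.
\end{equation}

The distributions supported within the support of $R_t$ form a finite-dimensional simplex, with $R_t$ in its relative interior. On this simplex, choose an affine function $\phi\le e(\gamma,\cdot)$ with equality at $R_t$, as a function of $(\gamma,R_t)$. By the martingale property, $R_u$ lies in this simplex almost surely, and $\E\phi(R_u)=\E e(\gamma,R_t)$. Since $s_u\le s_t+w_t$, the submartingale property and the first bound of \eqref{eq:two} at index $t$ give
\[
\E\big[e(\gamma,R_u)-\phi(R_u)\big]\le\E\big[e(\gamma,Q_{s_t+w_t})-e(\gamma,R_t)\big]\le1/B .
\]
The variable on the left is nonnegative. By Markov's inequality and the second bound of \eqref{eq:two}, we have $\phi(R_u)\ge a$ except with probability $2/(aB)$.

For each $t$, let $\lambda$ range over a finite $r(a/2)$-net, in $\ell_1$, of the probability vectors. The number of triples $(t,u,\lambda)$ does not depend on $B$. So for large $B$ there is an outcome in which $\phi(R_u)\ge a$ for all triples. Note that $\phi$ depends on $(t,\lambda)$ but not on $u$. In this outcome, every $P'\in\conv(R_t,\dots,R_N)$ satisfies
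\[
\rho(\gamma,\Gamma(P'))\ge e(\gamma,P')\ge\phi(P')\ge a .
\]
By Lemma~\ref{lem:tests}(a), passing from the net to all $\lambda$ loses at most $a/2$. Thus $R_1,\dots,R_N$ is $(a/2)$-separated.
\end{proof}

\section{Batch multicalibration}\label{sec:batch}

The usual analysis of multicalibration shows that correcting a violation lowers an expected loss. An estimable property need not have such a loss. We instead make progress on the \emph{groups}: we refine a partition so that it predicts every violated group better than before. A fixed group can be predicted much better at only a few stages, so a random stage is nearly calibrated on it.

A \emph{decision tree} is a binary tree whose internal nodes test membership in groups of $\g$. We identify it with the partition of $\x$ into its leaves. For $C\subseteq\x$, let $D_C$ be $D$ conditioned on $x\in C$, and let $m_C(y)$ be the probability that $x\in C$ and the label is $y$. Write
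\[
a(C,G)=\err(\Gamma(m_C),m_{C\cap G}).
\]

\begin{lemma}[Refinement]\label{lem:refine}
Suppose that $\Gamma$ has an estimator with accuracy $\alpha\in(0,1)$ and sample size $s\ge1$. For every $C$ with $|m_C|>0$, there are at most $36\alpha^{-2s}$ groups that generate a partition $\sigma$ of $C$ with the following guarantee. For every $G\in\g$, with indicator function $g$,
\[
\frac{a(C,G)}{|m_C|}\le2\alpha+3s\E_{D_C}\Big|\E_{D_C}[g\mid\sigma]-\E_{D_C}g\Big| .
\]
\end{lemma}

\begin{proof}
For examples $z_1,\dots,z_s$, let $F(z_1,\dots,z_s)$ be the probability that the estimator, run on their labels, lands within $\alpha$ of $\Gamma(m_C)$. Let $F_\sigma$ be the conditional expectation of $F$ under $D_C^s$, given the part of $\sigma$ that contains each example. Write $g^{\otimes s}=\prod_ig(x_i)$ and $\beta=\alpha^s/6$.

Start from the trivial partition. While some group has $|\E[(F-F_\sigma)g^{\otimes s}]|>\beta$, refine $\sigma$ by that group. This makes $g^{\otimes s}$ measurable, so by Cauchy--Schwarz and orthogonality $\E F_\sigma^2$ grows by more than $\beta^2$. The process stops after at most $\beta^{-2}$ steps.

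Now fix $G$. Put $p=\E_{D_C}g$ and $\bar g=\E_{D_C}[g\mid\sigma]$. The left side of the claim is $p\,\rho(\Gamma(m_C),\Gamma(m_{C\cap G}))$. We may assume that $p>\alpha$ and that this distance exceeds $2\alpha$. The guarantee of the estimator then gives
\[
\E_{D_C^s}F\ge2/3,\qquad\E_{D_{C\cap G}^s}F\le1/3 .
\]
Let $\nu$ have density $\bar g/p$ with respect to $D_C$. Since $\E[F\bar g^{\otimes s}]=\E[F_\sigma g^{\otimes s}]$, the stopping rule gives $\E_{\nu^s}F\le1/3+\beta/p^s\le1/2$. In terms of total variation distance,
\[
\frac16\le\mathrm{TV}(\nu^s,D_C^s)\le s\,\mathrm{TV}(\nu,D_C)=\frac s{2p}\E_{D_C}|\bar g-p| .
\]
So $p\le3s\E_{D_C}|\bar g-p|$, and the claim follows because $\rho\le1$.
\end{proof}

The next lemma lets us work from samples. Its routine proof is in Appendix~\ref{app:sample}.

\begin{lemma}[Learning the Leaves]\label{lem:learn}
Let $\Gamma$ be estimable, $k\ge1$ and $\theta\in(0,1)$. From $O_{\Gamma,k,\theta}(\log(2|\g|))$ samples, one can compute predictions $\hat\gamma_C$ and numbers $\hat a(C,G)$ for all leaves $C$ of all decision trees of depth at most $k$ and all $G\in\g$. With probability at least $1-\theta$, all of the quantities $\hat a(C,G)$ and $\err(\hat\gamma_C,m_{C\cap G})$ are within $3\theta$ of the corresponding $a(C,G)$.
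\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Let $\alpha=\eps/6$, let $s$ be the sample size of an estimator with accuracy $\alpha$, and let $h=\lceil(3s/\alpha)^2\rceil$. Let $\tau_0$ be the trivial decision tree. Obtain $\tau_{i+1}$ by applying Lemma~\ref{lem:refine} to every leaf of $\tau_i$ that has positive mass. The trees $\tau_0,\dots,\tau_h$ have depth at most $k=h\lceil36\alpha^{-2s}\rceil$.

Fix $G$, and let $g_i=\E_D[g\mid\tau_i]$. This is a martingale in $[0,1]$, so $\sum_i\E(g_{i+1}-g_i)^2\le1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:mix}
\frac1h\sum_{i<h}\sum_{C\in\tau_i}a(C,G)\le2\alpha+\frac{3s}h\sum_{i<h}\E|g_{i+1}-g_i|\le2\alpha+\frac{3s}{\sqrt h}\le3\alpha .
\end{equation}

The learner applies Lemma~\ref{lem:learn}. Among all $h$-tuples of decision trees of depth at most $k$, it selects one that minimizes the maximum over $G$ of the left side of \eqref{eq:mix}, with $\hat a$ in place of $a$. On input $x$, its predictor draws $i$ uniformly, finds the leaf $C\ni x$ of the $i$th tree, and outputs $\hat\gamma_C$ with tag $(i,C)$. Each tree has at most $2^k$ leaves, so the expected error is at most $3\alpha+9\cdot2^k\theta+\theta$. This is at most $\eps$ for small $\theta$.

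If $\Gamma$ is sensible, then \eqref{S} shows that the error after erasing the tags is $\preceq_1$ the error before. So it is enough to run the learner with a smaller $\eps$.

For the converse, let $\x$ be a single point and $\g=\{\x\}$. If the labels have law $P$, the error of any predictor, tagged or not, is the expected distance from its prediction to $\Gamma(P)$. By Markov's inequality, a learner with expected error $\eps/3$ gives an estimator with accuracy $\eps$.
\end{proof}

\section{Swap multicalibration}\label{sec:swap}

The averaging in \eqref{eq:mix} needs the same group at every stage. Once the group may depend on the prediction, a loss function is both sufficient and necessary. Sufficiency follows from the familiar boosting argument \cite{HKRR,GKR,NR}.

\begin{theorem}[Elicitable $\implies$ Batch Swap Multicalibration]
Let $\Gamma$ be sensible and elicitable. Then $C_\eps\log(2|\g|)$ samples suffice for swap multicalibration error $\eps$, with a deterministic predictor.
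\end{theorem}

\begin{proof}
Let $\tau_0$ be the trivial decision tree. Obtain $\tau_{i+1}$ by splitting each leaf $C$ of $\tau_i$ by a group that maximizes $a(C,G)$. Let $H_i=\sum_{C\in\tau_i}H(m_C)\in[0,1]$. By \eqref{E},
\[
\sum_{C\in\tau_i}\max_Ga(C,G)\preceq_1H_i-H_{i+1},
\]
and the right side is at most $1/k$ for some $i<k$. By Lemma~\ref{lem:est}, we may use Lemma~\ref{lem:learn}. The learner selects a decision tree of depth at most $k$ that minimizes $\sum_C\max_G\hat a(C,G)$, and predicts $\hat\gamma_C$ on leaf $C$. Using \eqref{S} to merge leaves with equal predictions, we get $\E\SMC\preceq_1 1/k+2^k\theta$. Choose $k$ large and then $\theta$ small.
\end{proof}

\begin{theorem}[Separated Sequences Obstruct Swap Multicalibration]
Suppose that $\Gamma$ has a $c$-separated sequence of length $2N$. Then there is a family of at most $3N$ groups on which every learner with $n\le N/6$ samples has expected swap multicalibration error at least $c/12$, for some $D$.
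\end{theorem}

\begin{proof}
Let $x$ be uniform on $\x=\{1,\dots,N\}$, and let $\g$ consist of all prefixes, suffixes and singletons. Draw hidden independent fair bits $b_x$, and let the label at $x$ have law $R_{2x-b_x}$. Condition on the sample and on the learner's coins, which fixes the predictor $f$. The bits at unsampled points are still fair. For a prediction $\gamma$, let $w_\gamma(x)=\Pr[f(x)=\gamma]/N$ and $W_\gamma=\sum_xw_\gamma(x)$.

Suppose first that $w_\gamma(x)<W_\gamma/3$ for all $x$. Then some prefix and its complementary suffix each have weight at least $W_\gamma/3$. Their label distributions lie on opposite sides of a cut of the separated sequence. So one of them has property value at least $c/2$ away from $\gamma$, and $\gamma$ contributes at least $cW_\gamma/6$ to $\SMC$.

Otherwise, fix a point $x$ with $w_\gamma(x)\ge W_\gamma/3$. The values $\Gamma(R_{2x-1})$ and $\Gamma(R_{2x})$ are at least $c$ apart. If $x$ was not sampled, the group $\{x\}$ therefore contributes at least $cW_\gamma/6$ in expectation over $b_x$.

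The remaining predictions have at least a third of their weight on a sampled point, so their total weight is at most $3n/N\le1/2$. Hence $\E\SMC\ge c/12$, and some choice of the bits achieves this bound.
\end{proof}

\section{Sequential multicalibration}\label{sec:online}

\subsection{The lower bound}

\begin{theorem}[Separated Sequences Obstruct Online Calibration]
Let $\Gamma$ be sensible, and suppose that it has $c$-separated sequences of every length. Then there is $\eps>0$ such that, for every $T$, every learner has expected calibration error at least $\eps$ on some fixed sequence of $T$ labels.
\end{theorem}

\begin{proof}
Take a $c$-separated sequence of length $N=(2T)^T$. For $\gamma\in M$, let $k(\gamma)$ be the least $k$ such that some $P\in\conv(R_1,\dots,R_k)$ has $\rho(\gamma,\Gamma(P))<c/2$. If there is none, let $k(\gamma)=N+1$. Then $\rho(\gamma,\Gamma(\cdot))\ge c/2$ on both $\conv\{R_i:i<k(\gamma)\}$ and $\conv\{R_i:i>k(\gamma)\}$. Let $\delta$ be given by Lemma~\ref{lem:tests}(b) for accuracy $c/2$.

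Let $W_0=\{1,\dots,N\}$. In round $t$, the adversary cuts $W_{t-1}$ into $2T$ equal intervals, lets $W_t$ be a uniformly random one, and draws $y_t\sim R_{\min W_t}$. It ignores the learner. We have $\Pr[k(\gamma_t)\in W_t]\le1/(2T)$, so with probability at least $1/2$ this event occurs in no round.

Suppose that $\gamma$ is first predicted in round $t$. If $k(\gamma)\notin W_t$, let $\phi_\gamma$ be the test of Lemma~\ref{lem:tests}(b) for $\gamma$ and $K=\conv\{R_i:i\in W_t\}$. Otherwise let $\phi_\gamma=0$. Since $\delta\phi_\gamma(m)\le\err(\gamma,m)$, the calibration error is at least $\frac\delta T\sum_u\phi_{\gamma_u}(y_u)$.

The test $\phi_{\gamma_u}$ is determined by $W_1,\dots,W_u$, the earlier labels, and the learner's coins. Given these, $\phi_{\gamma_u}(y_u)$ has mean $\phi_{\gamma_u}(R_{\min W_u})$. The intervals are nested, so this mean is at least $\delta$ unless the test is zero. Thus the expected error is at least $\delta^2/2$, and some fixed label sequence achieves this bound.
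\end{proof}

\subsection{A key tool: sampling against an adaptive adversary}

Our algorithm first controls the error of its \emph{distribution} over predictions. We must transfer this control to the predictions that are actually drawn. The obstacle is that $\Gamma$ is nonlinear and the adversary reacts to earlier draws. The next lemma overcomes it by using the first half of a time interval to choose a single linear test for the second half.

\begin{lemma}[Sampling]\label{lem:sampling}
Let $\Gamma$ be sensible and elicitable. Let $E$ be an interval of rounds, cut into $2^d$ equal consecutive pieces, with $d\ge1$. Let $\gamma$ be fixed before $E$ begins. In each round $t\in E$, a label $y_t$ and a number $p_t\in[0,1]$ are chosen adaptively, and then a bit $\sigma_t$ is drawn with conditional mean $p_t$. For $I\subseteq E$, put $m_I=\sum_{t\in I}p_t\1_{y_t}$ and $\hat m_I=\sum_{t\in I}\sigma_t\1_{y_t}$. With probability at least $1-2^d\exp(-|E|/(d2^{d+1}))$,
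\[
\err(\gamma,\hat m_E)\preceq_{|m_E|+|\hat m_E|}\frac{|E|}{\sqrt d}+\sum_{\text{pieces }I}\err(\gamma,m_I).
\]
\end{lemma}

\begin{proof}
For each scale $q=0,\dots,d-1$, cut $E$ into $2^q$ equal intervals. Consider one such interval $J$, with left half $L$ and right half $R$. Let $\gamma'=\Gamma(\hat m_L)$, and let $\phi$ be the test of Lemma~\ref{lem:tests}(c) for $(\gamma,\gamma')$. This test is determined before $R$ begins. By Azuma's inequality,
\begin{equation}\label{eq:azuma}
\phi(\hat m_R)-\phi(m_R)\le|R|/\sqrt d
\end{equation}
except with probability $\exp(-|R|/(2d))$. There are fewer than $2^d$ intervals $J$, and $|R|\ge2^{-d}|E|$. So \eqref{eq:azuma} holds for all of them with the stated probability. Assume that it does.

Define
\[
u_J=\big||\hat m_L|-|\hat m_R|\big|,\qquad v_J=\err(\Gamma(\hat m_J),\hat m_L)+\err(\Gamma(\hat m_J),\hat m_R).
\]
Let $\mu$ be the smaller of $|\hat m_L|$ and $|\hat m_R|$. Then $|\hat m_R|\le\mu+u_J$ and $|\hat m_J|=2\mu+u_J$. The triangle inequality and $\rho\le1$ give
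\[
\err(\gamma',\hat m_R)\le u_J+v_J,\qquad
\err(\gamma,\hat m_J)\le u_J+2v_J+2|\hat m_R|\,\rho(\gamma,\gamma').
\]
Applying Lemma~\ref{lem:tests}(c) with $m=m_R$ and $m'=\hat m_R$, we obtain
\[
\err(\gamma,\hat m_J)\preceq_{|\hat m_J|}u_J+v_J+\err(\gamma,m_R)+|R|/\sqrt d .
\]
Sum this over the intervals of one scale. Use \eqref{S} on the left to assemble $\hat m_E$, and on the right to break each $m_R$ into pieces. Averaging over the $d$ scales gives
\[
\err(\gamma,\hat m_E)\preceq_{|m_E|+|\hat m_E|}\frac1d\sum_Ju_J+\frac1d\sum_Jv_J+\sum_{\text{pieces }I}\err(\gamma,m_I)+\frac{|E|}{\sqrt d}.
\]
By \eqref{E}, $v_J\preceq_{|\hat m_J|}H(\hat m_J)-H(\hat m_L)-H(\hat m_R)$. These differences telescope, so $\frac1d\sum_Jv_J\preceq_{|\hat m_E|}|E|/d$. Finally, the numbers $u_J/\sqrt{|J|}$ are the absolute values of Haar coefficients of $(\sigma_t)$, so $\sum_Ju_J^2/|J|\le|E|$. Since $\sum_J|J|=d|E|$, Cauchy--Schwarz gives $\frac1d\sum_Ju_J\le|E|/\sqrt d$.
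\end{proof}

\subsection{The canonical sequential algorithm}

The parameters are positive integers $h,b,d,B$, with $B$ a multiple of $2^d$, and numbers $\alpha,\eta>0$. The horizon is $T=(bB)^h$, and the whole horizon is the only \emph{level-$0$ block}. For $j<h$, each level-$j$ block is cut into $b$ equal \emph{epochs}, and each epoch is cut into $B$ equal level-$(j+1)$ blocks.

For an interval $I$ and $C\subseteq\x$, put $m_{I,C}=\sum_{t\in I:\,x_t\in C}\1_{y_t}$. A decision tree $f$ whose leaves $C$ carry predictions $\gamma_C$ has loss
\[
\cL(f,I)=\sum_C\max_{G\in\g}\err(\gamma_C,m_{I,C\cap G})\in[0,|I|].
\]
We use the exponential weights algorithm. Over $B$ steps, with at most $N$ experts and losses in $[0,1]$, the loss of its distributions exceeds that of the best expert by at most $\sqrt{B\ln N}$, on every loss sequence \cite[Theorem 2.2]{CBL}.

\begin{algo}[OnlineSwapMulticalibration]\label{alg:online}
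Run the following for every level $j=0,\dots,h-1$ in parallel, on the data of all rounds.
\begin{enumerate}
\item When a level-$j$ block begins, set this level's list of predictions to $\Lambda=\{\gamma_0\}$.
\item When an epoch begins, restart exponential weights. The experts are the decision trees of depth at most $j$ with leaf predictions in $\Lambda$. Keep its distribution $w_I$ fixed during each level-$(j+1)$ block $I$, and then give it the losses $\cL(f,I)/|I|$.
\item When an epoch $E$ ends, consider the values $\Gamma(m_{E,C})$, where $C$ is a leaf of a decision tree of depth at most $j$ and $|m_{E,C}|\ge\eta|E|$. Add to $\Lambda$ a maximal set of these values that are pairwise more than $\alpha$ apart.
\end{enumerate}
In each round $t$, draw a fresh uniform level $j$, draw $f$ from that level's current distribution, and predict $\gamma_t=f(x_t)$.
\end{algo}

\begin{theorem}[Guarantees of Algorithm~\ref{alg:online}]
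Let $\Gamma$ be sensible and elicitable, and let $\eps>0$. With suitable parameters, and restarted whenever its horizon ends, Algorithm~\ref{alg:online} has $\E\SMC\le\eps$ against every adversary, after any number of rounds that is at least $(C_\eps\log(2|\g|))^{C_\eps}$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:est} and~\ref{lem:pack}, every list has at most $\ell=1+bK(\alpha,\eta)$ entries. This bound does not depend on $\g$. The number of experts is at most $N=(|\g|+\ell+1)^{2^h}$. Steps 1 and 2 hold on every transcript.

\paragraph{Step 1: a good decision tree exists in hindsight.}
Let $\Phi_j(I)$ be the minimum of $\sum_{C\in\tau}H(m_{I,C})$ over decision trees $\tau$ of depth at most $j$. Fix a level-$j$ block $J$. Below, $E$ ranges over its epochs and $I$ over its level-$(j+1)$ blocks. Put
\[
\Delta_J=\Phi_j(J)-\sum_I\Phi_{j+1}(I)\ge0 .
\]
Summed over all levels $j<h$ and all blocks, the $\Delta_J$ telescope to at most $T$.

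Let $\tau^*$ attain $\Phi_j(J)$, and let $f^*$ predict $\gamma^*_C=\Gamma(m_{J,C})$ on each leaf $C$ of $\tau^*$. For each $I$, split every leaf by the group that attains the maximum in $\cL(f^*,I)$. This gives, for each $I$, a decision tree of depth at most $j+1$. Apply \eqref{E} to the resulting decomposition of each $m_{J,C}$, and also to its decomposition into epochs. By superadditivity of $H$ and the definition of $\Phi_{j+1}$, the total decrease of $H$ is at most $\Delta_J$ in both cases. Hence
\begin{equation}\label{eq:hind}
\sum_I\cL(f^*,I)\preceq_{|J|}\Delta_J,\qquad
\sum_E\sum_{C\in\tau^*}\err(\gamma^*_C,m_{E,C})\preceq_{|J|}\Delta_J .
\end{equation}

\paragraph{Step 2: the lists soon contain its predictions.}
Let $\rho_{E,C}$ be the distance from $\gamma^*_C$ to the list in use during $E$. Fix any $\zeta>0$. Call $E$ \emph{good} for $C$ if $|m_{E,C}|\ge\eta|E|$ and $\rho(\gamma^*_C,\Gamma(m_{E,C}))\le\zeta$. An epoch that is not good has $|m_{E,C}|\le\eta|E|+\err(\gamma^*_C,m_{E,C})/\zeta$. The first good epoch has $|m_{E,C}|\le|J|/b$. In all later epochs, $\rho_{E,C}\le\zeta+\alpha$. Therefore
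\begin{equation}\label{eq:list}
\sum_{E,C}|m_{E,C}|\,\rho_{E,C}\le\big(\zeta+\alpha+2^h(\eta+1/b)\big)|J|+\frac1\zeta\sum_{E,C}\err(\gamma^*_C,m_{E,C}).
\end{equation}
In epoch $E$, one of the experts is $\tau^*$ with each $\gamma^*_C$ replaced by the nearest list entry. Over all epochs, the total loss of these experts exceeds that of $f^*$ by at most the left side of \eqref{eq:list}.

Define the average loss
\[
\bar\cL=\frac1{hT}\sum_{j<h}\ \sum_{I\text{ of level }j+1}\ \E_{f\sim w_I}\cL(f,I).
\]
Combine \eqref{eq:hind}, \eqref{eq:list} and the regret bound, and sum over blocks and levels. Since $\zeta$ was arbitrary,
\begin{equation}\label{eq:avg}
\bar\cL\preceq_1\frac1h+\alpha+2^h\Big(\eta+\frac1b\Big)+\sqrt{\frac{\ln N}B}.
\end{equation}

\paragraph{Step 3: passing to the realized predictions.}
Consider a level $j$, one of its epochs $E$, an entry $\gamma$ of the list in use during $E$, and a group $G$. For $t\in E$, let $\sigma_t$ indicate that level $j$ is drawn, $\gamma_t=\gamma$ and $x_t\in G$. Let $p_t$ be its mean given the past and $(x_t,y_t)$. Apply Lemma~\ref{lem:sampling}, conditionally on the history before $E$. Since $|E|\ge B$, its conclusion holds for all choices of $(j,E,\gamma,G)$ except with probability
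\begin{equation}\label{eq:fail}
hT\ell\,|\g|\,2^d\exp\!\big(-B/(d2^{d+1})\big).
\end{equation}

Each of the $2^d$ pieces of $E$ is a union of level-$(j+1)$ blocks $I$. On such a block,
\[
\sum_{t\in I}p_t\1_{y_t}=\frac1h\sum_fw_I(f)\sum_{\text{leaves }C\text{ of }f:\ \gamma_C=\gamma}m_{I,C\cap G}.
\]
For each $\gamma$, let $G=G_\gamma$ be a group that attains the maximum in $\SMC$. Sum the conclusions of Lemma~\ref{lem:sampling} over all $(j,E,\gamma)$. The subscripts add up to at most $2T$, and the terms $|E|/\sqrt d$ add up to at most $h\ell T/\sqrt d$. By \eqref{S} and the last display, the sum of the errors on the pieces is $\preceq_TT\bar\cL$. One more use of \eqref{S} merges the occurrences of each $\gamma$ across levels and epochs. Together with \eqref{eq:avg}, this gives
\[
\SMC\preceq_1\frac1h+\alpha+2^h\Big(\eta+\frac1b\Big)+\frac{h\ell}{\sqrt d}+\sqrt{\frac{\ln N}B}.
\]

\paragraph{Step 4: choosing the parameters.}
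Thus $\SMC$ is at most $\eps/4$ plus $\kappa$ times the right side, where $\kappa$ depends only on $\Gamma$ and $\eps$. Choose $h$ and $\alpha$ first. Then choose $\eta$ and $b$, which fixes $\ell$. Then choose $d$. None of these choices depends on $\g$. Finally, take $B=2^d\lceil C'\log(2|\g|)\rceil$ for a large constant $C'$. In this way the right side is at most $\eps/(4\kappa)$ and \eqref{eq:fail} is at most $\eps/2$. So $\E\SMC\le\eps$ at the horizon $T=(bB)^h$.

For a longer horizon $T'$, repeat the algorithm with a target accuracy $\eps'$. Merging the runs by \eqref{S} gives $\E\SMC\preceq_1\eps'+T/T'$. The theorem follows by taking $\eps'$ small.
\end{proof}

This completes the proof of Theorem~\ref{thm:B}.

\section{Applications}\label{sec:apps}

\subsection{Probabilities of events and the distribution function}

For a nonempty class $\cH$ of subsets of $\y$, let $\Gamma_\cH(P)=(P(A))_{A\in\cH}$, with the supremum metric. This property is sensible by the triangle inequality. We use the following standard results.

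\begin{fact}\label{fact:dims}
(i) If $\cH$ has finite VC dimension, then empirical probabilities converge to true probabilities uniformly over $\cH$, at a distribution-free rate \cite{VC}.
(ii) If $\cH$ has infinite Littlestone dimension, then for every $N$ there are $y_1,\dots,y_N\in\y$ and $A_1,\dots,A_N\in\cH$ with $y_i\in A_k\iff i\le k$ (Shelah, Hodges; see \cite{ALMM}).
(iii) If $\cH$ has finite Littlestone dimension, then $\E\sup_{A\in\cH}|\sum_{t\le n}\sigma_t\1[y_t\in A]|=O_\cH(\sqrt n)$ whenever each $\sigma_t$ is a fresh uniform sign drawn after $y_t$ is chosen \cite{ABDMNY}.
\end{fact}

\begin{corollary}[VC Dimension and Littlestone Dimension]\label{cor:events}
$\Gamma_\cH$ can be multicalibrated in the batch setting if and only if $\cH$ has finite VC dimension. It satisfies the conditions of Theorem~\ref{thm:B} if and only if $\cH$ has finite Littlestone dimension.
\end{corollary}

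\begin{proof}
Finite VC dimension gives estimability by Fact~\ref{fact:dims}(i). Conversely, suppose that $\cH$ shatters a copy of $\{0,1\}^q$. Conditioning the uniform distribution on each of the $q$ coordinates being $1$ gives $q$ property values at mutual distance $1/2$. If $\Gamma_\cH$ is estimable, Lemma~\ref{lem:pack} bounds $q$. Now apply Theorem~\ref{thm:A}.

If the Littlestone dimension is infinite, the point masses from Fact~\ref{fact:dims}(ii) form $1$-separated sequences of every length. Suppose instead that it is finite, and take a $c$-separated sequence of length $2^n+1$. By the minimax theorem on the union of the supports, each of the $2^n$ cuts $k$ has a test $\phi_k\in\conv\{\pm\1[\,\cdot\in A]:A\in\cH\}$ and a number $a_k\in[-1,1]$ such that
\[
\phi_k(R_i)\le a_k-c/2\quad(i\le k),\qquad\phi_k(R_i)\ge a_k+c/2\quad(i>k).
\]
Run a binary search over the cuts with random answers. At step $t$, query the middle index $i_t$, draw $y_t\sim R_{i_t}$, and let a fresh sign $\sigma_t=+1$ mean that $k<i_t$. The final cut $k$ depends only on the signs, so
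\[
\E\sum_t\sigma_t\phi_k(y_t)=\E\sum_t\sigma_t\phi_k(R_{i_t})\ge cn/2-\E\Big|\sum_t\sigma_t\Big|\ge cn/2-\sqrt n .
\]
Fact~\ref{fact:dims}(iii) bounds $n$, which gives condition (3).
\end{proof}

Half-lines in $\R$ have VC dimension $1$ and infinite Littlestone dimension. This gives the separation.

\begin{corollary}[An Online--Offline Separation]
The distribution function of a real label, with the Kolmogorov metric, can be multicalibrated to any error $\eps$ from $C_\eps\log(2|\g|)$ samples. For some constant error, it cannot be calibrated online at any horizon, and its batch swap multicalibration requires $\Omega(|\g|)$ samples.
\end{corollary}

The online obstruction in this example is the familiar binary search, and the new content lies in the two batch statements. With the empirical distribution function as the estimator, the batch predictions are themselves distribution functions. Reading off their quantiles gives multicalibrated coverage at all levels at once, where a prediction $\xi$ is correct at level $q$ if $\Pr[y<\xi]\le q\le\Pr[y\le\xi]$. This needs none of the Lipschitz assumptions on the label distributions that are made in \cite{JNRR,NR}.

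\subsection{Means in Banach spaces}

Let $\y=M$ be the unit ball of a Banach space $V$, let $\rho(u,v)=\|u-v\|/2$, and let $\Gamma$ be the mean. This property is also sensible by the triangle inequality.

\begin{fact}[James \cite{James72}; Pisier, see \cite{Pisier}]\label{fact:banach}
(i) $V$ fails to be superreflexive if and only if, for some $c>0$ and every $N$, its unit ball contains $v_1,\dots,v_N$ such that $\conv(v_1,\dots,v_k)$ and $\conv(v_{k+1},\dots,v_N)$ are at distance at least $c$ for all $k$.
(ii) $V$ has Rademacher type $p$ for some $p>1$ if and only if it does not contain the spaces $\ell_1^n$ with uniformly bounded distortion.
\end{fact}

\begin{corollary}
The mean can be multicalibrated in the batch setting if and only if $V$ has type $p>1$ for some $p$. It satisfies the conditions of Theorem~\ref{thm:B} if and only if $V$ is superreflexive.
\end{corollary}

\begin{proof}
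With type $p>1$, symmetrization shows that the empirical mean of $s$ labels has expected error $O(s^{1/p-1})$. Otherwise, index the basis of a copy of $\ell_1^{2^q}$ by $\{0,1\}^q$. The packing argument of Corollary~\ref{cor:events} then shows that the mean is not estimable. The second claim is Fact~\ref{fact:banach}(i) together with condition (3).
\end{proof}

\subsection{Nonlinear properties}

\begin{corollary}[Finite-Dimensional Predictions]\label{cor:finite}
A sensible property with totally bounded range, such as a bounded subset of $\R^k$, satisfies all the conditions of Theorem~\ref{thm:B}, over any label set.
\end{corollary}

\begin{proof}
The values of $\Gamma$ along a $c$-separated sequence are pairwise at least $c$ apart, so condition (3) holds.
\end{proof}

This explains why the scalar theory sees a single criterion. Our last application covers nonlinear properties whose range need not be totally bounded.

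\begin{corollary}[Risk Minimizers]
Let $S:M\times\y\to[0,1]$ be $L$-Lipschitz in its first argument. Suppose that, for some $\lambda>0$,
\[
S(\gamma,P)-S(\Gamma(P),P)\ge\lambda\,\rho(\gamma,\Gamma(P))^2\qquad\text{for all }\gamma\in M\text{ and }P\in\p.
\]
Then $\Gamma$ is sensible and satisfies all the conditions of Theorem~\ref{thm:B}.
\end{corollary}

\begin{proof}
The property is elicitable with the identity link. If $P=\sum_im_i$, then
\[
\lambda\,\rho(\gamma,\Gamma(P))^2\le S(\gamma,P)-H(P)\le\sum_i\big(S(\gamma,m_i)-H(m_i)\big)\le L\sum_i\err(\gamma,m_i),
\]
so it is sensible.
\end{proof}

This includes minimizers of bounded, Lipschitz, strongly convex risks over a ball in a Hilbert space. It also includes Fr\'echet means in bounded complete CAT(0) spaces, where the hypothesis for the squared distance is the variance inequality \cite{Sturm}. All of these can be swap multicalibrated online, in a number of rounds that does not depend on the dimension.

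\begin{thebibliography}{99}\small
\bibitem{ABDMNY} N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. STOC 2021.
\bibitem{ALMM} N. Alon, R. Livni, M. Malliaris and S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{CLNR} N. Collina, J. Lu, G. Noarov and A. Roth. The sample complexity of multicalibration. arXiv:2604.21923.
\bibitem{DDFG} Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich. From external to swap regret 2.0: an efficient reduction for large action spaces. STOC 2024.
\bibitem{Drucker} A. Drucker. High-confidence predictions under adversarial uncertainty. \emph{ACM Trans. Comput. Theory}, 2013.
\bibitem{Enflo} P. Enflo. Banach spaces which can be given an equivalent uniformly convex norm. \emph{Israel J. Math.}, 1972.
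\bibitem{FGMS} M. Fishelson, N. Golowich, M. Mohri and J. Schneider. High-dimensional calibration from swap regret. arXiv:2505.21460.
\bibitem{FM} M. Fishelson and M. Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740.
\bibitem{FrKa} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 1999.
\bibitem{FK} R. Frongillo and I. Kash. Elicitation complexity of statistical properties. \emph{Biometrika}, 2021.
\bibitem{GKR} P. Gopalan, M. Kim and O. Reingold. Swap agnostic learning, or characterizing omniprediction via multicalibration. NeurIPS 2023.
\bibitem{GJNPR} V. Gupta, C. Jung, G. Noarov, M. Pai and A. Roth. Online multivalid learning: means, moments, and prediction intervals. ITCS 2022.
\bibitem{HKRR} \'U. H\'ebert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML 2018.
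\bibitem{HS} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 2016.
\bibitem{HLSS} L. Hu, H. Luo, S. Senapati and V. Sharan. Efficient swap multicalibration of elicitable properties. arXiv:2511.04907.
\bibitem{James72} R. C. James. Some self-dual properties of normed linear spaces. \emph{Annals of Mathematics Studies} 69, 1972.
\bibitem{JLPRV} C. Jung, C. Lee, M. Pai, A. Roth and R. Vohra. Moment multicalibration for uncertainty estimation. COLT 2021.
\bibitem{JNRR} C. Jung, G. Noarov, R. Ramalingam and A. Roth. Batch multivalid conformal prediction. ICLR 2023.
\bibitem{Lancien} G. Lancien. On uniformly convex and uniformly Kadec--Klee renormings. \emph{Serdica Math. J.}, 1995.
\bibitem{LBPK} J. Lu, K. Balasubramanian, A. Podkopaev and S. P. Kasiviswanathan. Sample complexity of multicalibration for multilevel properties. arXiv:2608.04288.
\bibitem{MS} M. Malliaris and S. Shelah. Regularity lemmas for stable graphs. \emph{Trans. Amer. Math. Soc.}, 2014.
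\bibitem{NR} G. Noarov and A. Roth. The scope of multicalibration: characterizing multicalibration via property elicitation. arXiv:2302.08507.
\bibitem{Peng} B. Peng. High dimensional online calibration in polynomial time. arXiv:2504.09096.
\bibitem{PR} B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. STOC 2024.
\bibitem{Pisier} G. Pisier. \emph{Martingales in Banach Spaces}. Cambridge University Press, 2016.
\bibitem{Steinwart} I. Steinwart. How to compare different loss functions and their risks. \emph{Constr. Approx.}, 2007.
\bibitem{SPWZ} I. Steinwart, C. Pasin, R. Williamson and S. Zhang. Elicitation and identification of properties. COLT 2014.
\bibitem{Sturm} K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. \emph{Contemp. Math.} 338, 2003.
\bibitem{Tang} J. Tang. Sharp bounds for high-dimensional online calibration. arXiv:2612.46695.
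\bibitem{VC} V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 1971.
\end{thebibliography}

\appendix
\section{Finite sample guarantees (proof of Lemma~\ref{lem:learn})}\label{app:sample}

We first amplify the estimator by the median trick for metric spaces, due to Nemirovski and Yudin (see \cite{HS}). Run an estimator with accuracy $\theta/3$ and sample size $s$ on $q$ disjoint batches. By Hoeffding's inequality, except with probability $e^{-q/18}$, more than half of the outputs are within $\theta/3$ of the truth. In that case some output is within $2\theta/3$ of more than half of the outputs, and every such output is within $\theta$ of the truth. Return one of them.

Let $\mathcal C$ be the family of intersections of at most $k+1$ groups or complements of groups, so that $|\mathcal C|\le(2|\g|+1)^{k+1}$. Draw $n$ samples. For $C\in\mathcal C$, let $\hat\mu_C$ be the fraction of the samples with $x\in C$. Let $\hat\gamma_C$ be the amplified estimate from the first $qs$ labels in $C$, or $\gamma_0$ if this is undefined. Given which samples fall in $C$, their labels are i.i.d.\ from $m_C/|m_C|$.

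Take $q=O(\log(|\mathcal C|/\theta))$ and $n=O(qs/\theta+q/\theta^2)$, with large enough constants. By Hoeffding's inequality and a union bound, with probability at least $1-\theta$ the following hold for all $C\in\mathcal C$:
\[
\big|\hat\mu_C-|m_C|\big|\le\theta/2,\qquad\text{and}\qquad\rho(\hat\gamma_C,\Gamma(m_C))\le\theta\ \text{ if }|m_C|\ge\theta .
\]
Put $\hat a(C,G)=\hat\mu_{C\cap G}\,\rho(\hat\gamma_C,\hat\gamma_{C\cap G})$. If $|m_{C\cap G}|\ge\theta$, then also $|m_C|\ge\theta$, and both claims follow from the triangle inequality. Otherwise $a(C,G)$, $\hat a(C,G)$ and $\err(\hat\gamma_C,m_{C\cap G})$ all lie in $[0,3\theta/2]$. \qed

\end{document}
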